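# Fundamental limitations of the output-to-output gain under linear and nonlinear feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output-to-output gain (OOG) measures the damage that an attack can cause before the residual energy exceeds the alarm threshold. This paper asks how small feedback can make it. The setting is a discrete-time multivariable LTI plant with a fixed observer-based detector whose residual retains the whole innovation. The OOG is assumed finite, standard rank conditions are imposed on the unit circle, and the controller is any causal map that stabilizes the plant with finite gain. The optimal OOG is shown to lie between $\max\{\gamma_\infty,\gamma_f\}$ and $\gamma_\infty+(35n+16)\gamma_f$. Here $\gamma_\infty$ is an $\mathcal H_\infty$ model-matching value, $\gamma_f$ is the finite-horizon damage that even a clairvoyant controller cannot avoid, and $n$ is at most the order of the residual dynamics. Linear growth in $n$ is unavoidable, and computing the optimum exactly is NP-hard. If the residual is the innovation and the attack can be decoupled when stability is not required, the optimum equals $\gamma_\infty$. The optimum over linear controllers is the value of a different convex program and can be arbitrarily larger. In particular, nonlinear feedback can overcome the limit that non-minimum phase (NMP) zeros impose on linear designs.

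## I. INTRODUCTION

A residual-based detector lets some attacks pass, at least for a while, and the controller has to contain their effect. The OOG of [1] quantifies this effect. For a given LTI loop it is computed by a semidefinite program, and conditions for its unboundedness are known [1], [2]. Minimizing it is much less understood. The design in [3] leads to bilinear matrix inequalities, and the related finite-horizon design in [4] leads to rank constraints. Both search among linear controllers.

Dong, Zhang, Nguyen, and Teixeira [5] raised the question of fundamental limitations for the OOG. They also introduced an input-to-input gain (IIG) for faults masked by disturbances. For one-dimensional signals in continuous time, they bounded both metrics from below through the Poisson integral. Their bounds use zeros of a given closed loop and therefore change with the controller. They leave open the counterpart of the classical sensitivity results [6], [7]: which level of attack impact is out of reach for every controller?

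Experience with $\mathcal H_\infty$ control suggests that the answer can be found among LTI controllers [8], although nonlinear feedback can help for peak-to-peak criteria [9]. For the OOG this expectation fails when the residual is redundant. An attack can then make a future alarm inevitable while the present residual is still small. A linear controller treats this attack in the same way as a scaled-down copy that is never detected. A nonlinear controller can plan for the time that is left. The difficulty is that the attacker can keep changing that time.

Under Assumptions 1 and 2 below, and for a fixed detector, this paper makes three contributions.

(1) *A limit for all controllers:* The optimal OOG is determined within a factor $35n+17$ (Theorem 1). It is determined exactly when the residual is the innovation and only stability prevents decoupling of the attack (Corollary 1).

(2) *Sharpness:* The factor must grow at least like $n/2$, and the exact optimum is NP-hard to compute (Theorem 2).

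(3) *The cost of linearity:* The optimum over linear controllers is the value of a convex program (Theorem 3). For a scalar biproper control channel with simple NMP zeros, and an innovation residual without NMP zeros, both optima are given by Pick matrices (Corollary 2). Their ratio is unbounded even for $n=1$.

The proofs use classical distance and factorization theorems [10]–[12]. The controller's choice of the longest horizon consistent with the data resembles Lepski's adaptation rule [13]. Distributing a disturbance among several linear responses was used for saturated systems in [14]. The main new step is a bound on the number of horizon changes that depends on $n$ alone.

**Notation:** $\ell_2$ is the space of square-summable sequences on $\mathbb Z$, and $\ell_2^+$ consists of those that vanish for $t<0$. Loop signals are zero for $t<0$. The Euclidean norm and its induced norm are $|\cdot|$. We write $\|x\|_T^2=\sum_{t\le T}|x(t)|^2$, and $\|x\|$ for $T=\infty$. The space $\mathcal H_\infty$ consists of the bounded analytic matrix functions on $|z|>1$ with real coefficients, and $\mathcal{RH}_\infty$ of the rational ones. They are identified with causal convolutions. Such a function $\Theta$ is inner if $\Theta^*\Theta=I$ on $|z|=1$, and co-inner if $\Theta\Theta^*=I$ there.

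## II. Problem formulation

This section defines the OOG of an arbitrary controller and the plant quantities with which it will be compared.

### A. Output-to-output gain under feedback

Consider the plant

$$
\begin{aligned}
x(t+1)&=Ax(t)+B_uu(t)+B_aa(t),\qquad x(0)=0,\\
y(t)&=Cx(t)+D_aa(t),\\
y_p(t)&=C_px(t)+D_uu(t)+D_pa(t),
\end{aligned}\tag{1}
$$

with control $u$, attack $a$, measurement $y$, and performance output $y_p$, all of arbitrary dimension. The attack may be any sequence. Let $(A,B_u)$ be stabilizable and $(A,C)$ detectable, and choose $F,H$ so that $A+B_uF$ and $A-HC$ are Schur stable. Define the innovation $e$ and the free input $v$ by

$$
\hat x(t+1)=A\hat x(t)+B_uu(t)+He(t),\quad \hat x(0)=0,\quad e=y-C\hat x,\quad v=u-F\hat x .
$$

The detector monitors a fixed residual $y_r=N_ra$ with $N_r\neq0$, typically $y_r=e$ or a stable filtering of $e$. Then

$$
e=N_ea,\qquad y_r=N_ra,\qquad y_p=N_pa+N_uv,\tag{2}
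$$

with all four transfer matrices in $\mathcal{RH}_\infty$. Causal feedback laws $y\mapsto u$ correspond one-to-one to causal maps $e\mapsto v$.

**Definition 1 (Admissible controllers).** A causal map $\mathcal C:e\mapsto v$, possibly nonlinear and time-varying, is admissible if $\|v\|\le g\|e\|$ for some $g<\infty$ and all $e\in\ell_2^+$.

This is the usual requirement of finite gain from additive state and measurement perturbations to $(x,u)$. Indeed, $e$ is a stable filtering of such perturbations, and the perturbations $(He,e)$ produce any prescribed innovation with $x=\hat x$.

The alarm sounds when $\|y_r\|_T$ exceeds $1$. The OOG of $\mathcal C$, written as an amplitude, is

$$
J(\mathcal C)\triangleq\sup\{\|y_p\|_T:\ 0\le T<\infty,\ a\text{ such that }\|y_r\|_T\le1\}.\tag{3}
$$

For an LTI loop, $J$ is the least $\gamma$ such that $\|y_p\|_T\le\gamma\|y_r\|_T$ for all $a$ and $T$. This is the inequality certified by the nonnegative storage functions in [1], [2]. Let $\gamma^*$ be the infimum of $J$ over all admissible controllers. Let $\gamma_{\rm lin}$ be the infimum over the linear ones, including time-varying ones.

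**Assumption 1.** $N_p=X_pN_r$ and $N_e=X_eN_r$ for some $X_p,X_e\in\mathcal{RH}_\infty$.

By Leech's theorem and its rational version [12], [15], the first identity says that the controller $v=0$ has a finite OOG. The second says that the residual retains the innovation, which is automatic if $y_r=e$.

### B. Clairvoyant gains

Take a minimal polynomial basis, in the variable $z^{-1}$, of the column space of $N_r$ [16], and let $\Theta$ be its inner factor. This gives

$$
N_r=\Theta N_o,
$$

where $\Theta$ is inner with a left inverse $\Theta^\dagger\in\mathcal{RH}_\infty$, and $N_o=\Theta^\dagger N_r$ has full row normal rank. Throughout, $n$ is the McMillan degree of $\Theta$. It is at most the degree of $N_r$. It is zero if $N_r$ has full row normal rank, for example if the residual is scalar.

With $\xi=N_oa$, $G=X_p\Theta$, and $M=X_e\Theta$, the loop (2) becomes

$$
e=M\xi,\qquad y_r=\Theta\xi,\qquad y_p=G\xi+N_uv.\tag{4}
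$$

Since $N_o$ has a rational right inverse, there is a $k_0$ such that every sequence $\xi$ that vanishes before $k_0$ is produced by some attack.

**Assumption 2.** $N_u$ and $M$ have constant rank on $|z|=1$.

If $y_r=e$, then $M=\Theta$ and only the condition on $N_u$ remains. Write $q_T(\xi)=\|\Theta\xi\|_T$.

**Definition 2 (Clairvoyant gains).** For $T\in\{-1,0,1,\dots\}\cup\{\infty\}$, let

$$
\gamma_T\triangleq\sup\Big\{\inf_{v\in\ell_2^+}\|G\xi+N_uv\|_T:\ \xi\in\ell_2,\ M\xi\in\ell_2^+,\ q_T(\xi)\le1\Big\},\tag{5}
$$

and let $\gamma_f\triangleq\sup_{-1\le T<\infty}\gamma_T$.

In (5) the attack is invisible before time $0$. From then on, the controller knows the entire attack and the horizon. All these gains are at most $\|X_p\|_{\mathcal H_\infty}$. If $y_r=e$, then $\xi\in\ell_2^+$ in (5), and each $\gamma_T$ with finite $T$ is the norm of a finite matrix.

**Remark 1 (Disturbances and the IIG).** To include a masking disturbance with $\|d\|\le\rho$, replace $a$ by $(a,d)$ and put $y_r=(e,d/\rho)$. The constraints $\|e\|_T\le1$ and $\|d\|_T\le\rho$ follow from $\|y_r\|_T\le1$ and imply $\|y_r\|_T\le\sqrt2$. By rescaling the controller, the optimal masked impact lies in $[\gamma^*,\sqrt2\gamma^*]$. When $y_p$ is the fault itself, $\gamma_{-1}$ is the size of the largest fault that a disturbance has so far cancelled exactly. This is a finite-time form of the reformulated IIG in [5].

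### C. Problem statement

Two problems are addressed:

1. Determine $\gamma^*$ from the plant and the detector.
2. Determine $\gamma_{\rm lin}$, and find how NMP zeros enter the two limits.

## III. Main results

### A. Limitations for arbitrary controllers

Three classical results are needed.

**Lemma 1 (Distance and factorization formulas).**

(a) *Four-block formula* [10, Ch. 8]. Under Assumption 2, the quantity (5) with $T=\infty$ satisfies

$$
\gamma_\infty=\inf_{Q\in\mathcal{RH}_\infty}\|G+N_uQM\|_{\mathcal H_\infty}.
$$

(b) *Arveson's formula* [11]. Let $\Phi$ be a bounded operator between Hilbert spaces. Let $(\mathcal K_i)$ and $(\mathcal R_i)$ be finite decreasing chains of closed subspaces of its domain and codomain. With $\Pi$ denoting orthogonal projection,

$$
\min\{\|\Phi+Y\|:\ Y\mathcal K_i\subset\mathcal R_i\text{ for all }i\}=\max_i\big\|\Pi_{\mathcal R_i^\perp}\Phi|_{\mathcal K_i}\big\|.
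$$

(c) *Leech's theorem* [12], transposed. Let $\Phi,\Psi\in\mathcal H_\infty$. Then $\|\Psi\xi\|_T\le\gamma\|\Phi\xi\|_T$ for all $\xi\in\ell_2^+$ and all finite $T$ if and only if $\Psi=X\Phi$ for some $X\in\mathcal H_\infty$ with $\|X\|_{\mathcal H_\infty}\le\gamma$.

**Theorem 1 (Limitation for all controllers).** Under Assumptions 1 and 2,

$$
\max\{\gamma_\infty,\gamma_f\}\ \le\ \gamma^*\ \le\ \gamma_\infty+(35n+16)\,\gamma_f .\tag{6}
$$

*Proof.* See the Appendix.

The factor in (6) does not depend on pole or zero locations, on conditioning, or on signal dimensions. The controller that yields the upper bound is an $\mathcal H_\infty$ controller until the measurements show that an alarm is inevitable. It then adds a finite-horizon correction for the latest alarm time that is still possible. It revises this horizon only when the data contradict it by a fixed margin, which happens at most $5n/2$ times.

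**Corollary 1 (Exact limits).** Let Assumptions 1 and 2 hold.

(i) If $n=0$, then $\gamma^*=\gamma_{\rm lin}=\gamma_\infty$.

(ii) Let $y_r=e$, and suppose that $N_p+N_uQN_r=0$ for some proper rational, possibly unstable, $Q$. Then $\gamma^*=\gamma_\infty$. Such a $Q$ exists whenever $D_u$ has full row rank.

*Proof.* (i) Here $q_T(\xi)=\|\xi\|_T$, so $J(Q)\le\|G+N_uQM\|_{\mathcal H_\infty}$ for $Q\in\mathcal{RH}_\infty$. Apply Lemma 1(a) and the lower bound in (6).

(ii) Cancelling $N_o$ gives $G+N_uQ\Theta=0$. Every $\xi$ in (5) lies in $\ell_2^+$, so $v=Q\Theta\xi$, truncated after $T$, makes $y_p$ zero up to $T$. Hence $\gamma_f=0$. If $D_u$ has full row rank, let $Q$ be a proper right inverse of $N_u$ multiplied on the right by $-X_p$. ∎

**Remark 2 (What is counted).** If only attacks that are never detected are counted, as in the infinite-horizon formulation of [5], the optimum over all admissible controllers is exactly $\gamma_\infty$. This follows from Lemma 1(a) and Step 1 of the proof of Theorem 1. Corollary 1(ii) thus says that, for these plants, an attacker gains nothing by accepting an alarm. Like any use of (3), it presumes that the alarm triggers an effective response, since damage after the alarm is not counted and may be large.

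**Theorem 2 (Sharpness and hardness).** Consider finite impulse response (FIR) plants with a scalar attack and $y_r=e$ that satisfy Assumptions 1 and 2.

(i) For every $n\ge1$, the supremum of $\gamma^*/\max\{\gamma_\infty,\gamma_f\}$ over such plants with $\deg\Theta=n$ is at least $\lceil n/2\rceil$.

(ii) For such plants with rational coefficients, computing $(\gamma^*)^2$ within additive error $1$ is NP-hard.

*Proof.* See the Appendix.

The order of the factor in (6) is therefore optimal. Unless P = NP, no exact expression computable in polynomial time can replace (6).

### B. Linear controllers and NMP zeros

**Theorem 3 (Limitation for linear controllers).** Under Assumption 1,

$$
\gamma_{\rm lin}=\inf\big\{\|X\|_{\mathcal H_\infty}:\ XN_r=N_p+N_uQN_e,\ \ X,Q\in\mathcal{RH}_\infty\big\}.\tag{7}
$$

*Proof.* See the Appendix.

Problem (7) is infinite-dimensional but jointly convex in $(X,Q)$. It also shows that time variation alone does not help. For a scalar control channel, both limits can be made explicit.

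**Corollary 2 (Limits imposed by NMP zeros).** Let $y_r=e$, and let $N_r$ have full column rank on $|z|\ge1$, including $z=\infty$. Let $u$ and $y_p$ be scalar with $D_u\ne0$. Suppose that $N_u$ has no zeros on the unit circle and has simple zeros $\alpha_1,\dots,\alpha_{n_\alpha}$ outside it. For $N\in\{N_r,N_o\}$, let $\Gamma(N)$ be the least $\gamma\ge0$ such that

$$
\left[\frac{\gamma^2N(\alpha_i)^*N(\alpha_k)-N_p(\alpha_i)^*N_p(\alpha_k)}{1-(\bar\alpha_i\alpha_k)^{-1}}\right]_{i,k}\succeq0 .
$$

Then $\gamma_{\rm lin}=\Gamma(N_r)$ and $\gamma^*=\Gamma(N_o)$. For a scalar attack and a single zero $\alpha$,

$$
\begin{aligned}
\gamma_{\rm lin}&=\frac{|N_p(\alpha)|}{|N_r(\alpha)|},\\
\gamma^*&=|N_p(\alpha)|\exp\left(-\frac1{2\pi}\int_{-\pi}^{\pi}\log|N_r(e^{\mathrm j\omega})|\,\frac{\alpha^2-1}{|\alpha-e^{\mathrm j\omega}|^2}\,d\omega\right).
\end{aligned}\tag{8}
$$

In that case $\gamma^*<\gamma_{\rm lin}$ whenever $n\ge1$ and $N_p(\alpha)\neq0$.

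*Proof.* The matrix $N_r$ is left invertible in $\mathcal{RH}_\infty$. Thus Assumptions 1 and 2 hold, and $N_o$ is invertible in $\mathcal{RH}_\infty$. Moreover, the functions $N_p+N_uQN_r$ with $Q\in\mathcal{RH}_\infty$ are exactly the elements of $\mathcal{RH}_\infty$ that agree with $N_p$ at every $\alpha_i$.

By (7), $\gamma_{\rm lin}$ is the infimum of $\|X\|_{\mathcal H_\infty}$ subject to $X(\alpha_i)N_r(\alpha_i)=N_p(\alpha_i)$. By Corollary 1(ii) and Lemma 1(a), $\gamma^*$ is the same infimum with $N_o$ in place of $N_r$. The tangential Nevanlinna–Pick theorem [17] identifies these infima as $\Gamma(N_r)$ and $\Gamma(N_o)$.

For a scalar attack, $N_o$ is outer and $|N_o|=|N_r|$ on the circle, so the Poisson formula gives (8). Finally, $\gamma^*/\gamma_{\rm lin}=|\Theta(\alpha)|$, which is below $1$ by the maximum principle unless $\Theta$ is constant. ∎

With one residual, as in [5], $\log|N_r|$ is harmonic outside the disc and the two expressions in (8) agree. With several residuals it is only subharmonic, and the Poisson relation becomes an inequality. One side gives the limit of linear feedback, and the other gives the limit of all feedback.

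## IV. Numerical examples

Consider a weak immediate sensor together with a strong delayed one:

$$
y(t)=y_r(t)=\big(\epsilon\,a(t),\ \sqrt{1-\epsilon^2}\,a(t-n)\big),\qquad 0<\epsilon<1,\quad n\ge1 .
$$

Here $N_r=\Theta$ and $N_o=1$. Both plants below are FIR, so we take $F=0$ and $H=0$.

First let $y_p(t)=a(t)+u(t)-\alpha u(t-1)$ with $\alpha>1$. Formula (8) gives

$$
\gamma^*=1,\qquad\gamma_{\rm lin}=\big(\epsilon^2+(1-\epsilon^2)\alpha^{-2n}\big)^{-1/2}.
$$

For $\alpha=2$ and $\epsilon=0.01$, the values are as follows.

| $n$ | 1 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\gamma_{\rm lin}$ | 2.00 | 7.97 | 30.48 | 99.53 |
| $\gamma^*$ | 1 | 1 | 1 | 1 |

Letting $\epsilon\to0$ and $\alpha\to\infty$ shows that the ratio is unbounded already for $n=1$.

The gap persists when control effort is penalized. Let

$$
y_p(t)=\big(u(t),\ \Lambda[a(t-n)-u(t-n)]\big),\qquad\Lambda>0 .
$$

For a linear controller, a unit impulse attack gives $|u(0)|\le\epsilon J$ at $T=0$ and $\Lambda|1-u(0)|\le J$ at $T=n$. Hence $\gamma_{\rm lin}\ge(\epsilon+1/\Lambda)^{-1}$, which equals $50$ for $\epsilon=0.01$ and $\Lambda=100$.

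Now apply $u(t)=a(t)$ while $\|a\|_t\le1$, and $u(t)=0$ afterwards. The uncancelled part of the attack reaches $y_p$ only $n$ steps after the switch, and by then $\|y_r\|_T>1$. This controller has $J\le1$.

## V. CONCLUSIONS

For a fixed observer-based detector satisfying Assumptions 1 and 2, the least OOG over all admissible controllers has been determined within a factor of optimal order, and exactly in the cases of Corollary 1. The least OOG over linear controllers has been characterized exactly and can be arbitrarily larger. Open questions include the best constant in (6), the continuous-time case, and the effect of model uncertainty, which makes the residual depend on the controller.

## APPENDIX

The proof of Theorem 1 counts horizon changes with the following inequality.

**Lemma 2 (Trace increment).** Let $E'\succeq E\succ0$ and $W\succeq W'\succeq0$ be $n\times n$ matrices, and let $0\le\vartheta<1$. Suppose that some $\Delta\ne0$ satisfies

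$$
\Delta^\top(E+W)^{-1}\Delta+\Delta^\top(E'+W')^{-1}\Delta\le\vartheta^2\,\Delta^\top(E+W')^{-1}\Delta .
$$

Then $\operatorname{tr}E'(E'+W')^{-1}-\operatorname{tr}E(E+W)^{-1}\ge(1-\vartheta)^2$.

*Proof.* By a congruence and a scaling, assume $E+W'=I$ and $|\Delta|=1$. Put $Y=(E'+W')^{-1}$ and $Z=(E+W)^{-1}$, so that $0\prec Y,Z\preceq I$. The difference of traces equals

$$
\operatorname{tr}W'(I-Y)+\operatorname{tr}E(I-Z).
$$

We have $I-Y\succeq(I-Y)\Delta\Delta^\top(I-Y)$, and likewise for $Z$. The difference is therefore at least the squared norm of

$$
\big(W'^{1/2}\Delta,\ E^{1/2}\Delta\big)-\big(W'^{1/2}Y\Delta,\ E^{1/2}Z\Delta\big).
$$

The first vector has norm $1$. The second has squared norm at most $\Delta^\top Y\Delta+\Delta^\top Z\Delta\le\vartheta^2$. ∎

### Proof of Theorem 1

**Step 1: Lower bound.** Let $\mathcal C$ be admissible and let $\xi$ be feasible in (5). Set $\xi$ to zero before time $-i$, and divide the result by the larger of $1$ and its $q_T$-value. This gives signals $\xi_i\to\xi$ in $\ell_2$ with $q_T(\xi_i)\le1$.

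After a delay of $i+k_0$ steps, $\xi_i$ is produced by an attack. Let $v_i\in\ell_2$ be the controller's response, shifted back. Causality and finite gain give $\|v_i\|_{-1}\le g\|M\xi_i\|_{-1}\to0$. Therefore

$$
J(\mathcal C)\ge\|G\xi_i+N_uv_i\|_T\ge\inf_{v\in\ell_2^+}\|G\xi+N_uv\|_T-o(1).
$$

For $T=\infty$, the first inequality follows by letting the horizon in (3) grow. Thus $J(\mathcal C)\ge\gamma_T$ for every $T$.

**Step 2: Preparations.** By Assumption 2, $M=V_oV$ with $V$ co-inner and $V_o$ left invertible in $\mathcal{RH}_\infty$. The controller can filter $e$ through this left inverse, and (5) is unchanged when $M$ is replaced by $V$. We may therefore assume $MM^*=I$.

Put $\kappa=\|\Theta^\dagger\|_{\mathcal H_\infty}$. Then $q_T(\xi)\le\|\xi\|_T\le\kappa q_T(\xi)$, so $q_T$ is a Hilbert norm on square-summable sequences on $(-\infty,T]$. Fix $\delta\in(0,1)$. There is an $L\ge1$ such that

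$$
\|\xi\|_t\le(1+\delta)\,q_{t+L}(\xi)\quad\text{for all }\xi\in\ell_2\text{ and all }t.\tag{9}
$$

To see this, truncate $\xi$ after $t+L$ and put $r=\Theta\xi$. Then $\xi=\Theta^*r$ and $\|r\|=\|\xi\|\le\kappa q_{t+L}(\xi)$. The part of $r$ up to $t+L$ contributes at most $q_{t+L}(\xi)$ to $\|\xi\|_t$. The rest contributes at most $\|r\|\sum_{i>L}|\Theta_i|$, where $\Theta_i$ is the impulse response. This sum tends to zero as $L\to\infty$.

**Step 3: Control for a known horizon.** Let $\mathcal K_t=\{\xi\in\ell_2:M\xi=0\text{ before }t\}$. We claim that, for finite $t_1\le T$, there is a causal linear map $Q_T$ on the window $[t_1,T]$ with

$$
\|(G+N_uQ_TM)\xi\|_T\le\gamma_f\,q_T(\xi)\qquad\text{for all }\xi\in\mathcal K_{t_1}.\tag{10}
$$

Restrict all signals to $(-\infty,T]$, and give $\mathcal K_{t_1}$ the norm $q_T$. For $t_1\le t\le T+1$, let $\mathcal R_t$ be the space of outputs $N_uv$ with $v$ supported on $[t,T]$. By time invariance,

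$$
\big\|\Pi_{\mathcal R_t^\perp}G|_{\mathcal K_t}\big\|=\gamma_{T-t}\le\gamma_f .
$$

Lemma 1(b) yields an operator $Y$ with $Y\mathcal K_t\subset\mathcal R_t$ and $\|G+Y\|\le\gamma_f$.

Since $\mathcal R_{T+1}=\{0\}$, the value $Y\xi$ depends only on the record $M\xi$ on $[t_1,T]$. Choose a basis of these records adapted to the chain of subspaces of records that vanish before $t$. Send each basis record starting at $t$ to an input supported on $[t,T]$ that produces the corresponding value of $Y$. Complete to an adapted basis of all sequences on the window, and send the added vectors to zero. The resulting map $Q_T$ is causal and satisfies $N_uQ_TM=Y$, which proves (10). Up to a shift, we choose it to depend only on $T-t_1$.

By Lemma 1(a), also choose $Q_\infty\in\mathcal{RH}_\infty$ with $\|G+N_uQ_\infty M\|_{\mathcal H_\infty}\le\gamma_\infty+\delta$.

**Step 4: The controller.** For any input sequence $e$ and any $t\le T<\infty$, define

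$$
m_T(t)=\min\{q_T(\eta):\ \eta\in\ell_2,\ M\eta=e\text{ on }(-\infty,t]\}.
$$

The constraint is feasible because $MM^*=I$. The minimizer is unique once it is set to zero after $T$. The value $m_T(t)$ is known at time $t$ and is nondecreasing in both $t$ and $T$.

Let $t_1$ be the first time at which $\|e\|_t>1+\delta$, with $t_1=\infty$ if there is none. Let $\bar e$ equal $e$ before $t_1$ and zero from $t_1$ on. Call $t$ *active* if $t\ge t_1$ and $m_t(t)\le1$. The active times, if any, form an interval starting at $t_1$. Since $\|M\eta\|_t\le\|\eta\|_t$, inequality (9) gives

$$
m_T(t)>1\qquad\text{whenever }t\ge t_1\text{ and }T\ge\max\{t,t_1+L\}.\tag{11}
$$

Divide the active interval into epochs $k=1,2,\dots$ as follows.

- At the start $t_k$ of epoch $k$, let $T_k$ be the largest $T\ge t_k$ with $m_T(t_k)\le1$.
- The next epoch starts at the first active time $t_{k+1}>t_k$ with $m_{T_k}(t_{k+1})>7$.

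Every active $t\ge t_k$ satisfies $m_t(t_k)\le1$, and hence $t\le T_k$. The rule is thus well defined. By (11) and monotonicity, $t_1+L>T_1>T_2>\cdots$.

Put $p_0=M^*\bar e$. When epoch $k$ ends, let $p_k$ be the minimizer for $m_{T_k}(t_{k+1}-1)$. Then

$$
\|p_0\|\le1+\delta,\qquad q_{T_k}(p_k)\le7\ \ (k\ge1),\qquad Mp_k=e\text{ before }t_{k+1}\ \ (k\ge0).
$$

At inactive times, apply $v=Q_\infty\bar e$. During epoch $k$, apply

$$
v=Q_\infty\bar e+\sum_{i=1}^{k-1}Q_{T_i}M(p_i-p_{i-1})+Q_{T_k}(e-Mp_{k-1}).\tag{12}
$$

This law is causal. The correction added to $Q_\infty\bar e$ lasts at most $L$ steps and has at most $L$ terms, each using one of $L$ fixed matrices. At an active time $t$, we have $\|e\|_t\le\kappa$ and $\|Mp_i\|_t\le7\kappa$. The correction therefore has norm bounded by a constant. It is zero unless $\|e\|>1$, so the controller is admissible.

**Step 5: The damage.** Fix an attack and a time $\tau$ with $q_\tau(\xi)\le1$. By causality we may truncate $\xi$ after $\tau$. All times in $[t_1,\tau]$ are active. Let $K$ be the number of epochs started by time $\tau$.

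If $K\ge1$, redefine $p_K$ as the minimizer for $m_{T_K}(\tau)$, whose value is at most $7$. If $K=0$, let $p_0$ be $M^*$ applied to $e$ truncated after $\tau$, so that again $\|p_0\|\le1+\delta$. In both cases $Mp_K=e$ up to $\tau$.

Since $M(p_k-p_{k-1})$ vanishes before $t_k$, the law (12) gives, up to time $\tau$,

$$
v=Q_\infty Mp_0+\sum_{k=1}^KQ_{T_k}M(p_k-p_{k-1}),
$$

and hence

$$
y_p=(G+N_uQ_\infty M)p_0+\sum_{k=1}^K(G+N_uQ_{T_k}M)(p_k-p_{k-1})+G(\xi-p_K).
$$

Apply (10) to each term of the sum, using $T_k\ge\tau$. The value $q_{T_k}(p_k-p_{k-1})$ is at most $8+\delta$ for $k=1$ and at most $14$ for $k>1$.

Because $\xi-p_K\in\mathcal K_{\tau+1}$, the last term has norm at most $\gamma_{-1}q_\tau(\xi-p_K)$. Here $q_\tau(\xi-p_K)$ is at most $8$ if $K\ge1$, and at most $2+\delta$ if $K=0$. In all cases,

$$
\|y_p\|_\tau\le(1+\delta)(\gamma_\infty+\delta)+(14K+2+\delta)\gamma_f .\tag{13}
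$$

**Step 6: The number of epochs.** Let $s(\eta)\in\mathbb R^n$ be the state at time $\tau+1$ of a minimal realization of $\Theta$ driven by $\eta$. Starting from a state $s$, the least output energy on $(\tau,T_k]$ over all inputs is a quadratic form $s^\top P_ks$. We have $P_1\succeq\dots\succeq P_K\succeq0$. The minimum of $q_{T_k}^2$ over all continuations of $\eta$ after $\tau$ is

$$
q_\tau(\eta)^2+s(\eta)^\top P_ks(\eta).\tag{14}
$$

Let $\mathcal N_k$ be the Hilbert space of sequences on $(-\infty,\tau]$ with $M\eta=0$ up to and including $t_k$, with norm $q_\tau$. Let $S_k$ be the restriction of $s$ to $\mathcal N_k$. For $\varepsilon>0$, put

$$
W_k=S_kS_k^*,\qquad E_k=(P_k+\varepsilon I)^{-1}.
$$

The matrices $W_k$ are nonincreasing and the matrices $E_k$ are nondecreasing. Least squares gives

$$
\Delta^\top(E_i+W_k)^{-1}\Delta=\min_{\eta\in\mathcal N_k}\Big[q_\tau(\eta)^2+(\Delta-s(\eta))^\top E_i^{-1}(\Delta-s(\eta))\Big].\tag{15}
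$$

Let $\eta_k$ be the minimizer for $m_{T_k}(t_k)$, so that $q_{T_k}(\eta_k)\le1$. Fix $1\le k<K$ and put $\Delta=s(\eta_{k+1}-\eta_k)$. The difference $\eta_{k+1}-\eta_k$ restricts to an element of $\mathcal N_k$, and its $q_{T_{k+1}}$-value is at most $2$. Use this element in (15) for the pair $(E_k,W_k)$, and use zero for the pair $(E_{k+1},W_{k+1})$. Together with (14), this gives

$$
\Delta^\top(E_k+W_k)^{-1}\Delta+\Delta^\top(E_{k+1}+W_{k+1})^{-1}\Delta\le4+\varepsilon|\Delta|^2 .\tag{16}
$$

Now let $\eta\in\mathcal N_{k+1}$. The sequence $\eta_{k+1}-\eta$ reproduces $e$ up to $t_{k+1}$, and its state is $s(\eta_k)+\Delta-s(\eta)$. We know that $q_\tau(\eta_{k+1})\le1$ and $|P_k^{1/2}s(\eta_k)|\le1$. The switching rule, (14), and the triangle inequality therefore give

$$
7<m_{T_k}(t_{k+1})\le\sqrt2+\Big[q_\tau(\eta)^2+\big|P_k^{1/2}(\Delta-s(\eta))\big|^2\Big]^{1/2}.
$$

Since $E_k^{-1}\succeq P_k$, formula (15) yields

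$$
\Delta^\top(E_k+W_{k+1})^{-1}\Delta\ge(7-\sqrt2)^2 .\tag{17}
$$

In particular $\Delta\ne0$, so $K\le1$ if $n=0$.

We have $0.36^2(7-\sqrt2)^2>4.04$. For small $\varepsilon$, inequalities (16) and (17) thus allow Lemma 2 to be applied with $\vartheta=0.36$ for every $k<K$. The number $\operatorname{tr}E_k(E_k+W_k)^{-1}$ lies in $[0,n]$ and grows by at least $0.64^2>2/5$ from each epoch to the next. Hence $K\le1+5n/2$. Substituting this in (13) and letting $\delta\to0$ proves (6). ∎

### Proof of Theorem 2

Let $h=\lceil n/2\rceil$, and put $r_j=n+1-2j$ for $j=1,\dots,h$, so that $0\le r_j<n$. Choose $\varrho>1$, $\Lambda>0$, and vectors $b_1,\dots,b_h$. With $\theta=(1-\varrho^{-2})^{1/2}$, define a plant with controls $u_1,\dots,u_h$ by

$$
\begin{aligned}
y(t)=y_r(t)&=\big(a(t),\ \theta\varrho\,a(t-1),\ \dots,\ \theta\varrho^na(t-n)\big),\\
y_{p,j}(t)&=\Lambda\big[u_j(t-r_j)-\varrho^{r_j}a(t-r_j)\big],\qquad j=1,\dots,h,\\
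y_{p,0}(t)&=\textstyle\sum_jb_ju_j(t-h+j).
\end{aligned}
$$

Take $F=0$ and $H=0$. The first entry of $N_r$ is $1$ and $N_u$ has full column rank on the circle, so both assumptions hold. The inner factor $\Theta=\varrho^{-n}N_r$ has degree $n$, and

$$
\|y_r\|_T^2=\sum_{t\le T}\varrho^{2\min\{T-t,\,n\}}a(t)^2 .\tag{18}
$$

Put $\beta=\max_{\sigma\in\{\pm1\}^h}|\sum_j\sigma_jb_j|$ and $\bar b=\sum_j|b_j|$. We first show that

$$
\frac{\theta\beta}{1+\bar b/\Lambda}\le\gamma^*\le\beta+\frac{\bar b}{\varrho}.\tag{19}
$$

**Lower bound in (19).** Take a maximizing $\sigma$. Let $a(j)=\theta\sigma_j\varrho^{-r_j}$ for $1\le j\le h$, and let $a$ be zero otherwise. If this attack is truncated after time $j$, then (18) gives

$$
\|y_r\|^2_{j+r_j}=\theta^2\sum_{i=1}^{j}\varrho^{-2(j-i)}\le1 .
$$

For a controller with OOG $J$, the output $y_{p,j}(j+r_j)$ then forces $|u_j(j)-\theta\sigma_j|\le J/\Lambda$. By causality, the same values $u_j(j)$ are applied under the full attack. That attack raises no alarm up to time $h$, so

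$$
J\ge|y_{p,0}(h)|\ge\theta\beta-\bar bJ/\Lambda .
$$

**Upper bound in (19).** The controller reads $a$ from the first measurement. Let $\mu(t)$ be the largest $m\in\{0,\dots,n\}$ such that the attack truncated after $t$ has $\|y_r\|_{t+m}\le1$. Put $\mu(t)=-1$ if there is no such $m$. Apply the admissible law

$$
u_j(t)=\begin{cases}\varrho^{r_j}a(t),&r_j\le\mu(t),\\0,&\text{otherwise.}\end{cases}\tag{20}
$$

Suppose that $\|y_r\|_\tau\le1$. If $t+r_j\le\tau$, then (18) implies $\mu(t)\ge r_j$. Thus $y_{p,1},\dots,y_{p,h}$ vanish up to $\tau$. To bound $y_{p,0}$, split the samples of $u_j$ up to $\tau$ into two groups.

- The samples with $\mu(t)>r_j$ have total norm at most $1/\varrho$. This follows from (18) for the attack truncated after the last such $t$, with horizon $t+r_j+1$. Over all $j$, they contribute at most $\bar b/\varrho$.
- If $\mu(t)=r_j$, then $r_j<n$ and (18) imply $\mu(t')<r_j$ for all $t'>t$. There is thus at most one such sample $c_j$, and $|c_j|\le1$.

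Group the terms $c_jb_j$ by their arrival time in $y_{p,0}$, and give each arrival time an independent random sign. Their total energy equals the mean squared norm of the signed sum. By convexity, this is at most $\beta^2$. This proves (19).

**Part (i).** Take $b_j=1$ for all $j$, so that $\beta=\bar b=h$. For a known horizon $T\le\infty$, use (20) with $\mu(t)=\min\{T-t,n\}$. Again $y_{p,1},\dots,y_{p,h}$ vanish up to $T$.

Group the samples $u_j(t)$ by $\lambda=\mu(t)-r_j\ge0$. For fixed $\lambda$, each $t$ determines at most one $j$. The sample equals $\varrho^{-\lambda}\varrho^{\mu(t)}a(t)$ and reaches $y_{p,0}$ at time

$$
t+h+\tfrac12\big(\mu(t)-\lambda-n-1\big).
$$

This time is strictly increasing in $t$. By (18), the group contributes norm at most $\varrho^{-\lambda}$. Hence $\gamma_T\le\varrho/(\varrho-1)$ for all $T$. Combining this with (19) and letting $\varrho,\Lambda\to\infty$ proves (i).

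**Part (ii).** Given a simple graph with $h$ vertices, let $n=2h$. Let $b_j$ be the columns of an oriented edge–vertex incidence matrix. Then $\beta^2$ is four times the maximum cut, $\beta\le h$, and $\bar b\le h^2$.

Take $\Lambda=10h^4$ and $\varrho=(\Lambda^2+1)/(2\Lambda)$, so that $\theta=(\Lambda^2-1)/(\Lambda^2+1)$. The plant has rational data of polynomial size, and (19) gives $|(\gamma^*)^2-\beta^2|<1$. An estimate of $(\gamma^*)^2$ within error $1$ therefore determines the maximum cut, which is NP-hard to compute [18]. ∎

### Proof of Theorem 3

If $(X,Q)$ is feasible in (7), the controller $v=Qe$ gives $y_p=Xy_r$. Hence $J(Q)\le\|X\|_{\mathcal H_\infty}$.

Conversely, let $\mathcal C$ be linear and admissible, with block entries $\mathcal C(t,t')$ and $J(\mathcal C)=\gamma<\infty$. We use time averaging, as in [19]. Put $\mathcal C_i(t,t')=\mathcal C(t+i,t'+i)$. For $i\ge k_0$, linearity and (3) give

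$$
\|(G+N_u\mathcal C_iM)\xi\|_T\le\gamma\|\Theta\xi\|_T\qquad\text{for all }\xi\in\ell_2^+,\ T<\infty .
$$

Take a Banach limit in $i$ of each entry of $\mathcal C_i$. The result $Q$ is causal and time-invariant. For fixed $\xi$ and $T$, the displayed inequality is a closed convex condition on finitely many entries, so it passes to $Q$. The gain bound passes in the same way, so $Q\in\mathcal H_\infty$. Lemma 1(c) now gives $X\in\mathcal H_\infty$ with

$$
X\Theta=G+N_uQM,\qquad\|X\|_{\mathcal H_\infty}\le\gamma .
$$

It remains to make $X$ and $Q$ rational. Replace them by $X(cz)$ and $Q(cz)$ with $c>1$ close to $1$, and then by long truncations of their impulse responses. The functions $\Theta,G,N_u,M$ are uniformly continuous on $|z|\ge1$. The error $Z=G+N_uQM-X\Theta$ therefore lies in $\mathcal{RH}_\infty$ and can be made arbitrarily small, while the norm of $X$ exceeds $\gamma$ by arbitrarily little. Replacing $X$ by $X+Z\Theta^\dagger$ restores the identity. Multiplying it on the right by $N_o$ gives a feasible pair for (7), so the infimum in (7) is at most $\gamma$. ∎
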